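# A Wiener Test for the Estimation of Multidimensional Boundaries

Claude

*Autonomous unpublished manuscript*

A regression function is observed with i.i.d. errors on a regular grid of $n$ points in $[0,1]^d$, $d\ge2$. It is bounded and Lipschitz on each of two regions and jumps by at least a fixed amount $\Delta$ between them. We ask how thin the regions may be if their boundary is to be recovered in Hausdorff distance, the frame of the image being counted as boundary. The only geometric assumption is that a region has at least $\varphi(r)$ pixels within distance $r$ of each of its pixels, where $\varphi$ grows at a rate between a positive power of $r$ and $r^d$. The answer is governed by the series $W=\sum_j\varphi(2^j)^22^{-jd}$. For $N(0,\sigma^2)$ errors there is a critical noise level $\sigma_c$, comparable to $\Delta W^{1/2}$. Below it the minimax risk has exact order $\varphi^{-1}(\log n)\,n^{-1/d}$; at and above it no estimator is uniformly consistent. Recovery at every noise level is therefore possible if and only if $W=\infty$, which for $\varphi(r)=r^\alpha$ means $\alpha\ge d/2$. When $W=\infty$, a single randomized estimator attains this rate for every error distribution, without knowledge of that distribution, of $\varphi$, or of $\Delta$.

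*AMS subject classifications:* 62G05, 62G20, 62C20, 62H35.

*Key words and phrases:* cone condition, edge, Hausdorff distance, image analysis, integral test, minimax rate, phase transition, strong consistency.

## 1. INTRODUCTION

Results on locating a discontinuity surface from noisy data require the regions on its two sides to be substantial in some sense. Müller and Song (1994) considered the model

$$g(x)=h(x)+\Delta f(x)1_{C_2}(x),\qquad x\in[0,1]^d, \tag{1.1}$$

with smooth $h,f$, under a version of the double cone condition. This condition leaves room for a kernel average on either side of each boundary point. For a fixed jump and errors with $s>4$ moments, their maximin estimator has a rate of about $n^{-(1-4/s)/d}$.

Minimax theory for boundaries that are graphs of Hölder functions is developed in Korostelev and Tsybakov (1993). Systems of curves are treated by Qiu and Yandell (1997) and Wang (1998). Henneuse (2024) obtained the minimax rate $(\log n/n)^{1/d}$ under Gaussian errors for any number of regions whose boundaries have positive $\mu$-reach. Cone and reach conditions force each region to fill a fixed fraction of small balls centered in it, a property called standardness in set estimation (Cuevas and Rodríguez-Casal, 2004). They exclude cusps, cracks, membranes and filaments.

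We determine how much volume is actually needed. Suppose that each region contains at least $\varphi(r)$ pixels within distance $r$ of each of its own pixels, and put

$$W=W(\varphi)=\sum_{j=0}^\infty\frac{\varphi(2^j)^2}{2^{jd}}. \tag{1.2}$$

For Gaussian errors and a fixed jump we show that the minimax risk has only two kinds of behavior. Either it is of order $\varphi^{-1}(\log n)$ pixels, or it does not tend to zero on the scale of the whole image. The transition occurs at a noise variance comparable to $\Delta^2W$. Divergence of (1.2) is thus necessary and sufficient for recovery at all noise levels. It relates to the cone condition much as Wiener's test does in potential theory. When (1.2) diverges, the upper bound holds for arbitrary i.i.d. errors and is attained adaptively.

The closest earlier work on thin objects concerns detection against a known background. Arias-Castro, Candès, Helgason and Zeitouni (2008) detect a planar path with known starting point by a weighted sum, and they derive lower bounds from unpredictable paths. We use both ideas. Chatterjee and Zeitouni (2018) remove the knowledge of the starting point by iterating a quadratic statistic over scales. Their theorem is the detection counterpart of our special case $d=2$, $\varphi(r)=r$. Scan statistics for clusters are studied by Arias-Castro, Candès and Durand (2011), and percolation tests by Langovoy and Wittich (2011). A threshold at half the ambient dimension also occurs in Lev, Peled and Peres (2015), for the different problem of recovering a singular measure from noisy Fourier coefficients.

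Our main tool is an iterated screening rule, in which kernel sums are taken only over the pixels that passed the preceding round. It resembles distilled sensing (Haupt, Castro and Nowak, 2011), but no new measurements are available here. Instead each observation is split into several weaker ones, in the spirit of the cloning used by Brennan, Bresler and Huleihel (2019). A second tool carries the block arguments of percolation theory (Grimmett, 1999) over to sets that need not be connected.

We treat two regions, each with any number of components, and a jump that does not shrink with $n$. The critical noise level is identified up to constant factors. The estimator has very large constants and is not proposed for practical use.

Section 2 gives the assumptions, Section 3 the estimator, and Section 4 the main results. The upper bound is proved in Section 5. Sharpness of the transition and the lower bounds are proved in Section 6.

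## 2. THICK REGIONS AND THEIR BOUNDARIES

Let $d\ge2$, $n=N^d$ and $\Lambda_N=\{0,\dots,N-1\}^d$. The pixel $x\in\Lambda_N$ has design point $\bar x=(x+(\frac12,\dots,\frac12))/N$. All distances are in the maximum norm, and $B(x,r)=\{y\in\mathbb Z^d:|y-x|\le r\}$.

The grid is partitioned into regions $C_1,C_2$, one of which may be empty. A *boundary pixel* is a pixel for which one of the $2d$ nearest neighbors lies in the other region. The boundary $\Gamma_0$ is the set of design points of the boundary pixels. We assume the following.

(A1) $Y_x=g_l(\bar x)+\varepsilon_x$ for $x\in C_l$, $l=1,2$. The $\varepsilon_x$ are i.i.d. with a law $F$ that does not depend on $n$.

(A2) The functions $g_1,g_2$ on $[0,1]^d$ are bounded by $L$ in absolute value and have Lipschitz constant at most $L$. At every boundary pixel, $|g_2(\bar x)-g_1(\bar x)|\ge\Delta$. Here $0<\Delta\le L$ are fixed.

(A3) $|C_l\cap B(x,r)|\ge\varphi(r)$ for $l=1,2$, all $x\in C_l$, and all integers $1\le r\le\sqrt N$ with $B(x,r)\subset\Lambda_N$.

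(A4) The function $\varphi:[1,\infty)\to(0,\infty)$ satisfies $\varphi(1)\le1$ and, for some $\gamma>0$,

$$t^\gamma\varphi(r)\le\varphi(tr)\le t^d\varphi(r),\qquad t,r\ge1 .$$

By (A4), $\varphi$ is continuous and strictly increasing, and $\varphi(r)/r^d$ is nonincreasing and at most 1. We write $\mathcal T_N$ for the class of partitions satisfying (A3).

No moments of $F$ are assumed. The visibility of the jump is measured by

$$q=\sup_tP(t-\Delta<\varepsilon_x\le t), \tag{2.1}$$

which is positive for every $F$.

The loss $d_*(\hat\Gamma,\Gamma_0)$ is the Hausdorff distance between $\hat\Gamma\cup\partial[0,1]^d$ and $\Gamma_0\cup\partial[0,1]^d$. Adding the frame takes care of edge effects and of empty boundaries. If $\Gamma_0$ is nonempty and at distance at least $\zeta$ from the frame, one may delete the points of $\hat\Gamma$ within $\zeta/2$ of the frame. Any bound on $d_*$ smaller than $\zeta/2$ then also bounds the ordinary Hausdorff distance.

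Two examples show the range of (A3). Under the cone condition of Müller and Song (1994), each small ball around a boundary point contains cubes of comparable size in both regions. Hence (A3) holds for large $N$ with $\varphi(r)=cr^d$, and the discrete boundary is within $O(1/N)$ of the continuous one.

At the other extreme, let $\mathcal K_N$ be the class of partitions *without small islands*: every nearest-neighbor component of either region meets the outer layer of $\Lambda_N$ or has diameter at least $2\sqrt N$. For $x,r$ as in (A3), the component of $x$ then has a pixel at each distance $0,1,\dots,r$ from $x$. So (A3) holds with $\varphi(r)=r$.

## 3. THE SCREENING METHOD

A *screen* is a finite sequence $(t_i,k_i)$, $1\le i\le I$. The $t_i$ are positive rationals with $\sum t_i\le1/6$. The kernels $k_i:\mathbb Z^d\to[0,\infty)$ are rational valued with finite nonempty support. Put

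$$r_0=0,\quad r_i=r_{i-1}+\max\{|z|:k_i(z)>0\},\qquad p_0=1,\quad p_i=e^{-1/t_i}.$$

We require, for $1\le i\le I$,

(K1) $(2r_{i-1}+1)^d\,\|k_i\|_\infty^2\le t_i^{10}$,

(K2) $p_{i-1}\|k_i\|_2^2\le t_i^9$.

The *tolerance* of the screen is $\kappa=\min_i t_i^3/(1+\|k_i\|_1)$.

A screen is applied to independent variables $X_y\in[-1,1]$ as follows. Independently for each $y$, draw signs $(\xi_{1,y},\dots,\xi_{I,y})$, giving the vector $\xi\in\{-1,1\}^I$ the probability

$$2^{-I}\Big(1+X_y\sum_it_i\xi_i\Big). \tag{3.1}$$

Starting from $D_0=\mathbb Z^d$, define

$$U_i(x)=\sum_{y\in D_{i-1}}k_i(y-x)\,\xi_{i,y},\qquad V_i(x)=\sum_{y\in D_{i-1}}k_i(y-x)^2,$$

$$D_i=\{x:\ V_i(x)>t_i^8\ \text{ or }\ U_i(x)>2t_i^3\}. \tag{3.2}$$

The event $x\in D_i$ depends only on the signs in $B(x,r_i)$. The sets $D_i$ need not be nested.

The idea of (3.2) is that an unusually large number of survivors near $x$ is itself evidence of a signal. If there are few survivors, then $U_i(x)$ has small variance and is highly informative. The next lemma constructs the kernels. It is the only step of the upper bound that uses the size of $W$.

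**LEMMA 3.1.** *Assume* (A4). *There is a constant $A_0=A_0(d,\gamma)$ with the following property. If $0<\delta\le1$ and $\delta^2W>A_0$, then for every $M\ge1$ there are a screen and an integer $j_0\ge1$ such that*

$$M\le r_I<2^{j_0},\qquad p_I\le e^{-Mj_0},$$

*and, for each $i$,*

$$\delta\sum_{y\in A}k_i(y-z)\ge1 \tag{3.3}$$

*whenever $|A\cap B(z,r)|\ge\varphi(r)$ for all integers $1\le r\le r_i$.*

*Proof.* Let $f_j=\delta\varphi(2^j)$ and $m_j=f_j^22^{-jd}$, so that $\sum_{j\ge0}m_j=\delta^2W$. For an interval of integers $J=[u,v]$ put $m(J)=\sum_{j\in J}m_j$ and

$$k_J=\frac1{m(J)}\sum_{j\in J}\frac{m_j}{f_j}\,1_{B(0,2^j)} .$$

This kernel has property (3.3), and $\|k_J\|_\infty\le1/f_u$. Since $|B(0,2^j)|\le3^d2^{jd}$,

$$\|k_J\|_2^2\le\frac{3^d}{m(J)^2}\sum_{j,l\in J}(m_jm_l)^{1/2}\,2^{-|j-l|d/2}\le\frac{3^{d+1}}{m(J)} .$$

We round its values up to rationals, by a factor of at most 2.

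Fix an integer $\lambda\ge2$ with $2\gamma\lambda\ge d+2$. Put $w_i=w_0\lambda^i$ and $t_i=w_i^{-2}$, where $w_0$ is a sufficiently large integer depending only on $d$ and $\gamma$. We take $k_i=k_{J_i}$, with $J_i=[u_i,v_i]$, $v_0=0$ and $u_i>v_{i-1}$. Then $r_i<2^{v_i+1}$, and (K1), (K2) follow from

$$\text{(a)}\quad f_{u_i}^2\ge w_i^{22}\,2^{dv_{i-1}},\qquad\qquad\text{(b)}\quad m(J_i)\ge w_i^{20}p_{i-1}.$$

First choose the intervals greedily. Let $u_i$ be the least integer above $v_{i-1}$ satisfying (a), and let $v_i\ge u_i$ be the least integer satisfying (b). If there is none, put $v_i=\infty$ and stop. We claim that

$$m_{j_*}\ge2^{-w_{i_*}}\quad\text{for some } i_*\ge1\text{ and some finite }j_*\ge v_{i_*}. \tag{3.4}$$

Suppose not. By minimality of $v_i$, we have $m(J_i)\le w_i^{20}p_{i-1}+2^{-w_i}$. For a skipped index $v_{i-1}<j<u_i$, failure of (a) gives

$$m_j<w_i^{22}\,2^{-d(j-v_{i-1})}.$$

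For $i=1$ these terms sum to at most $w_1^{22}$. For $i\ge2$ we also have $m_j<2^{-w_{i-1}}$, and the geometric mean of the two bounds sums to at most $w_i^{11}2^{-w_{i-1}/2}$. Finally, $m_0\le1$. Adding up, $\sum m_j$ is at most a finite constant $A_0(d,\gamma)$, contrary to the hypothesis. This proves (3.4).

Keep $J_1,\dots,J_{i_*}$, and for $i>i_*$ use instead $u_i=v_i=j_*+w_i$. For such $i$ we have $v_{i-1}\le j_*+w_{i-1}$ and $m_{j_*}\ge2^{-w_{i-1}}$. By (A4),

$$f_{u_i}^2\ge2^{2\gamma w_i}\,2^{dj_*}m_{j_*}\ge2^{w_{i-1}}\,2^{dv_{i-1}},\qquad m_{u_i}\ge2^{-dw_i}m_{j_*}\ge2^{-(d+1)w_i}.$$

Since $p_{i-1}=\exp(-w_{i-1}^2)$, conditions (a) and (b) hold when $w_0$ is large.

Stop at a large $I$ and put $j_0=j_*+w_I+1$. Then $2^{j_0-1}\le r_I<2^{j_0}$ and $p_I=\exp(-w_I^2)$, which gives the remaining assertions. ∎

We now define the local tests. A *window* is a set $B=B(x,\rho)$ with $\rho=2^h$ for an integer $h\ge1$, $\rho\le\sqrt N$, and $B(x,2\rho)\subset\Lambda_N$. A *dyadic cube of level $j$* is a set $Q=2^jz+\{0,\dots,2^j-1\}^d$ with $z\in\mathbb Z^d$. We write $3Q$ for the union of $Q$ and its $3^d-1$ neighbors, and call $Q$ *inner* if $3Q\subset B$.

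*Tree tests.* Suppose that some inner cubes of level $j$ have been flagged. For a family $\mathcal F$ of inner cubes of level $j$, let $T(\mathcal F)$ be the number of dyadic cubes of levels $j,\dots,h$ that contain a member of $\mathcal F$. For an integer $K\ge1$, the test $(j,K)$ rejects if

$$\max_{\mathcal F\text{ flagged}}\{K|\mathcal F|-T(\mathcal F)\}\ge K\log n . \tag{3.5}$$

Put $\eta_K=\exp(-24^dK)$. Given a screen, we flag $Q$ if it meets $D_I$. We use the finitely many pairs $(j,K)$ for which

$$2^j>r_I,\qquad 2^{jd}p_I\le\eta_K . \tag{3.6}$$

*Product tests.* These detect finely interlaced regions whose average imitates a constant. Let $\Omega=B(0,r_I)$ and $\omega=|\Omega|$, and assume $\rho\ge2r_I$. For nonempty $S\subset\Omega$, let $\Pi_S$ be the average of $\prod_{z\in S}X_{y+z}$ over $y\in B(x,\rho/2)$. The test $S$ rejects if

$$|\Pi_S|>\frac1{\log n}+\Big(\frac{50\,\omega\log n}{\rho^d}\Big)^{1/2}. \tag{3.7}$$

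*The estimator.* A *procedure* consists of a screen and two rationals $\mu$ and $s>0$. It transforms the data to

$$Z_y=\psi\big((Y_y-\mu)/s\big),\qquad\psi(z)=\min\{1,\max\{0,z\}\}.$$

For a gray value $a\in\{0,1/n,\dots,1\}$ put $X_y=Z_y-a$. The procedure *rejects $a$* in a window of radius $\rho\ge2r_I$ if a product test rejects, or if one of the tree tests (3.6) rejects when the screen is applied to $X$ or to $-X$.

Enumerate all procedures once and for all. At sample size $n$, use the longest initial segment of length at most $n$ in which every procedure has $\min(\kappa,s)\ge1/\log n$ and involves at most $n$ tests per window and gray value. Each procedure is in use for all large $n$.

A window is *marked* if some procedure in use rejects every gray value in it. Following the idea of minimal intervals in multiscale testing (Dümbgen and Spokoiny, 2001), call a marked window *minimal* if it does not contain the center of any marked window of smaller radius. We define

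$$\hat\Gamma=\{\bar x:\ x\text{ is the center of a minimal marked window}\}. \tag{3.8}$$

This estimator does not depend on $\varphi$, $F$, $L$ or $\Delta$.

## 4. STRONG CONSISTENCY AND THE CRITICAL NOISE LEVEL

**THEOREM 4.1.** *There is a constant $A_1=A_1(d,\gamma)$ such that the following holds. Assume* (A1)–(A4) *and $q^2W\ge A_1$; the latter is automatic if $W=\infty$. Then there are $C$ and $N_0$, depending only on $d,\varphi,F,L,\Delta$, such that the estimator* (3.8) *satisfies*

$$P\big(d_*(\hat\Gamma,\Gamma_0)>C\varphi^{-1}(\log n)\,n^{-1/d}\big)\le n^{-2},\qquad N\ge N_0 . \tag{4.1}$$

*In particular, $d_*(\hat\Gamma,\Gamma_0)=O(\varphi^{-1}(\log n)\,n^{-1/d})$ a.s.*

The proof is at the end of Section 5. In model (1.1), with the cone condition, a fixed jump and equal grid spacings, the theorem gives the almost sure rate $(\log n/n)^{1/d}$ with no assumption on the error law.

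Now let $F=N(0,\sigma^2)$. For a sequence $\mathcal C=(\mathcal C_N)$ of classes of partitions, define

$$R_N(\sigma,\mathcal C)=\inf_{\tilde\Gamma}\,\sup E\,d_*(\tilde\Gamma,\Gamma_0).$$

The infimum is over all estimators, possibly randomized. The supremum is over partitions in $\mathcal C_N$ and functions satisfying (A2). The following is our central result.

**THEOREM 4.2.** *Assume* (A4) *and Gaussian errors. There is $\sigma_c\in(0,\infty]$ such that:*

(i) *if $0<\sigma<\sigma_c$, then $R_N(\sigma,\mathcal T)\asymp\varphi^{-1}(\log n)\,n^{-1/d}$ as $N\to\infty$;*

(ii) *if $\sigma\ge\sigma_c$, then $\limsup_NR_N(\sigma,\mathcal T)>0$.*

*Moreover, with positive finite constants $c,C$ depending only on $d$, $\gamma$ and $\varphi(1)$,*

$$c\,\Delta^2W\le\sigma_c^2\le C\,\Delta^2W, \tag{4.2}$$

*and $\liminf_NR_N(\sigma,\mathcal T)\ge1/80$ when $\sigma^2\ge C\Delta^2W$. In particular, $\sigma_c=\infty$ if and only if $W=\infty$.*

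The constants implicit in (i) may depend on all the fixed parameters, including $\sigma$. When $\sigma_c$ is finite, the estimator that works all the way up to $\sigma_c$ depends on these parameters and comes from an existence argument (Lemma 6.1). Summing (1.2) for a power function gives the following.

**COROLLARY 4.1.** *Let $\varphi(r)=r^\alpha$ with $0<\alpha\le d$, and let the errors be Gaussian. If $\alpha\ge d/2$, the minimax rate is $(\log n)^{1/\alpha}n^{-1/d}$ at every noise level. If $\alpha<d/2$, this rate holds exactly for $\sigma$ below a finite $\sigma_c$, and $\sigma_c\asymp\Delta(d-2\alpha)^{-1/2}$ as $\alpha\uparrow d/2$.*

The test also resolves logarithmic factors. If $\varphi$ satisfies (A4) and $\varphi(r)\asymp r^{d/2}(\log r)^{-\beta}$ for large $r$, then $\sigma_c=\infty$ exactly when $\beta\le1/2$. For $0<\beta\le1/2$, recovery is thus possible at any noise level, although a region's contribution to the average over a large cube can be negligible compared with the standard error.

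The transition is also sharp when only connectivity is assumed.

**THEOREM 4.3.** *For Gaussian errors and the class $\mathcal K$ of partitions without small islands, there is $\sigma_c'\in(0,\infty]$ such that $R_N(\sigma,\mathcal K)\asymp n^{-1/d}\log n$ for $0<\sigma<\sigma_c'$, and $\limsup_NR_N(\sigma,\mathcal K)>0$ for $\sigma\ge\sigma_c'$. The level $\sigma_c'$ is finite if and only if $d\ge3$.*

Theorems 4.2 and 4.3 are proved in Section 6.

## 5. ERROR BOUNDS FOR THE LOCAL TESTS

We use Hoeffding's inequality, and also the following extension (Janson, 2004, Theorem 2.1). Let $S$ be a sum of $m$ variables, each with values in an interval of length $c$. If the summands can be split into $\chi$ groups, each consisting of independent variables, then

$$P(\pm(S-ES)\ge z)\le\exp\{-2z^2/(\chi mc^2)\},\qquad z>0. \tag{5.1}$$

**LEMMA 5.1.** *Apply a screen to independent $X_y\in[-1,1]$ with means $\theta_y$.*

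(i) *If $\theta_y\le\kappa$ on $B(x,r_I)$, then $P(x\in D_I)\le p_I$.*

(ii) *Let $x\in A$ and $\delta>0$. Suppose that $\theta_y\ge-\kappa$ on $B(x,r_I)$, that $\theta_y\ge\delta$ on $A\cap B(x,r_I)$, and that* (3.3) *holds for all $i$ and all $z\in A\cap B(x,r_I-r_i)$. Then $P(x\in D_I)\ge4/5$.*

*Proof.* Let $\mathcal G_i$ be generated by the signs of rounds $1,\dots,i$ alone. The set $D_i$ is $\mathcal G_i$-measurable. The unconditional law of the signs at $y$ is (3.1) with $\theta_y$ in place of $X_y$. Hence, given $\mathcal G_{i-1}$, the $\xi_{i,y}$ are independent with means

$$\frac{t_i\theta_y}{1+\theta_y\sum_{l<i}t_l\xi_{l,y}}, \tag{5.2}$$

and the denominator lies in $[5/6,7/6]$. Write $t=t_i$ and $\bar U=E(U_i(z)\mid\mathcal G_{i-1})$. On the event $V_i(z)\le t^8$, Hoeffding's inequality gives

$$P\big(\pm(U_i(z)-\bar U)\ge t^3\mid\mathcal G_{i-1}\big)\le e^{-1/(2t^2)}\le e^{-3/t}. \tag{5.3}$$

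(i) We show by induction that $P(z\in D_i)\le p_i$ for $z\in B(x,r_I-r_i)$. The case $i=0$ is trivial. Split $V_i(z)$ into $\chi=(2r_{i-1}+1)^d$ sums according to the residue of $y$ modulo $2r_{i-1}+1$. Within each sum the events $y\in D_{i-1}$ are independent.

By (K1), $\chi t^{-10}k_i^2\le1$. Hölder's inequality over the $\chi$ sums, the bound $e^v-1\le2v$ on $[0,1]$, and (K2) give

$$E\exp\{t^{-10}V_i(z)\}\le\exp\{2t^{-10}p_{i-1}\|k_i\|_2^2\}\le e^{2/t}.$$

Thus $P(V_i(z)>t^8)\le e^{2/t-1/t^2}\le e^{-4/t}$. By (5.2), $\bar U\le\kappa\|k_i\|_1\le t^3$. With (5.3) we obtain

$$P(z\in D_i)\le e^{-4/t}+e^{-3/t}\le p_i.$$

(ii) Let $e_i$ be the maximum of $P(z\notin D_i)$ over $z\in A\cap B(x,r_I-r_i)$, so that $e_0=0$. For such $z$, apply Markov's inequality to the fraction of $\sum_{y\in A}k_i(y-z)$ carried by pixels outside $D_{i-1}$. By (3.3), except on an event of probability at most $e_{i-1}/(1-t)$,

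$$\delta\sum_{y\in A\cap D_{i-1}}k_i(y-z)\ge t .$$

In that case (5.2) gives $\bar U\ge\frac67t^2-t^3\ge3t^3$. If $V_i(z)>t^8$, then $z\in D_i$ by definition. Otherwise (5.3) applies. Since $e^{-3/t}\le t$, we get $e_i\le e_{i-1}/(1-t_i)+t_i$. Therefore

$$e_I\le\frac{\sum t_i}{1-\sum t_i}\le\frac15.\qquad∎$$

The next lemma turns block tests with small constant error into window tests with polynomially small error. A set satisfying (A3) may look very scattered at any one scale. The point of the proof is that there is always a scale at which it can be described with a bounded number of bits per occupied cube.

**LEMMA 5.2.** *Consider a window $B(x,\rho)$. Suppose that the flags of cubes of one level are independent whenever the sets $3Q$ are pairwise disjoint.*

(i) *If each inner cube of level $j$ is flagged with probability at most $\eta_K$, then the test $(j,K)$ rejects with probability at most $n^{-20}$.*

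(ii) *Assume* (A3) *and* (A4). *There are integers $K,H$ depending only on $d,\gamma,\varphi(1)$, and for each $j_0\ge1$ a constant $C$ depending only on these and $j_0$, with the following property. Let $x$ be a boundary pixel, let $\varphi(\rho)\ge C\log n$, and let $A$ be one of the two regions. Suppose that every inner cube of level in $[j_0,Hj_0]$ that meets $A$ is flagged with probability at least $3/4$. Then, for some $j\in[j_0,Hj_0]$, the test $(j,K)$ rejects with probability at least $1-n^{-20}$.*

*Proof.* (i) The window meets at most $3^d$ cubes of level $h$. A family $\mathcal F$ is determined by stating which of these are occupied and, for each occupied cube, which of its children are occupied. So at most $2^{3^d+2^dT}$ families have $T(\mathcal F)=T$.

A family contains at least $3^{-d}|\mathcal F|$ cubes with disjoint sets $3Q$. If it causes rejection in (3.5), then $|\mathcal F|\ge\log n+T/K$. The rejection probability is therefore at most

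$$\sum_{T\ge1}2^{3^d+2^dT}\exp\{-8^d(K\log n+T)\}\le n^{-20}.$$

(ii) Call $|A\cap Q|$ the mass of $Q$. Since $\rho^d\ge\varphi(\rho)$, a large $C$ forces $\rho\ge8$. Some pixel of $A$ is within distance 1 of $x$. By (A3) and (A4), some dyadic cube of side $\rho/8$ in $B(x,\rho/4)$ has mass at least $24^{-d}\varphi(\rho)$.

Starting from this cube, repeat the following step. If $3Q$ has more than $6^d$ times the mass of $Q$, replace $Q$ by the heaviest of the $6^d$ dyadic cubes of half the side that make up $3Q$. Masses increase and sides are halved, so the process stops. It ends at a cube $Q'$, of level $h'$ and mass $M$, with

$$3Q'\subset B(x,\rho),\qquad 2^{dh'}\ge M\ge24^{-d}\varphi(\rho),\qquad|A\cap3Q'|\le6^dM .$$

For $j\le h'$, let $\nu_j$ be the number of dyadic cubes $Q\subset Q'$ of level $j$ that meet $A$, and put $T_j=\sum_{l=j}^{h'}\nu_l$. For each such $Q$, (A3) shows that $3Q$ has mass at least $\varphi(2^j)$. These sets $3Q$ lie in $3Q'$ and cover no pixel more than $3^d$ times. Hence $\nu_j\le18^dM/\varphi(2^j)$, and

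$$M2^{-dj}\le\nu_j\le T_j\le A_2M2^{-\gamma j},\qquad A_2=\frac{18^d}{\varphi(1)(1-2^{-\gamma})}. \tag{5.4}$$

Choose positive integers $K_0,H$ with $1-1/K_0\ge2^{-\gamma/2}$ and $2^{\gamma H/2}>2^dA_2$, and put $K=4K_0$. Take $C$ so large that $M2^{-dHj_0}\ge160\cdot3^d\log n$. In particular $h'\ge Hj_0$.

Suppose that $T_j>K_0\nu_j$ for all $j_0\le j<Hj_0$. Then $T_{j+1}=T_j-\nu_j\ge2^{-\gamma/2}T_j$ in this range, and (5.4) yields

$$2^{-\gamma Hj_0/2}M2^{-dj_0}\le T_{Hj_0}\le A_2M2^{-\gamma Hj_0}.$$

This contradicts the choice of $H$. So $T_j\le K_0\nu_j$ for some nonrandom $j\in[j_0,Hj_0]$.

Let $\mathcal F$ consist of the flagged cubes among these $\nu_j$ cubes. By (5.1), $|\mathcal F|\ge\nu_j/2$ except with probability $\exp\{-\nu_j/(8\cdot3^d)\}\le n^{-20}$. Also $T(\mathcal F)\le T_j+h\le K_0\nu_j+\log n$. Outside the exceptional event,

$$K|\mathcal F|-T(\mathcal F)\ge K_0\nu_j-\log n\ge K\log n.\qquad∎$$

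**LEMMA 5.3.** *Let $\rho_*\in[2,\sqrt N]$ be a power of two. Suppose that every marked window meets both regions, and that every window of radius $\rho_*$ centered at a boundary pixel is marked. Then* (3.8) *satisfies $d_*(\hat\Gamma,\Gamma_0)\le2\rho_*/N$.*

*Proof.* A marked window $B(x,\rho)$ contains a boundary pixel $y$. If $\rho>\rho_*$, then $B(y,2\rho_*)\subset B(x,2\rho)$, so $B(y,\rho_*)$ is a marked window and $B(x,\rho)$ is not minimal. Thus every point of $\hat\Gamma$ is within $\rho_*/N$ of $\Gamma_0$.

Conversely, let $y$ be a boundary pixel. Either $\bar y$ is within $2\rho_*/N$ of the frame, or $B(y,\rho_*)$ is a marked window. In the second case, pass repeatedly to a smaller marked window centered in the current one. This reaches a minimal window after a total displacement of at most $2\rho_*$. ∎

*Proof of Theorem 4.1.* Put $\delta=q/4$ and $A_1=17A_0$, so that Lemma 3.1 applies. For a procedure in use and a window with center $x$, let

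$$G(b)=E\psi\big((b+\varepsilon_x-\mu)/s\big),\qquad b_l=G(g_l(\bar x)).$$

The function $G$ is nondecreasing, with Lipschitz constant at most $1/s\le\log n$. For large $N$, every $y\in C_l$ in the window satisfies

$$|EZ_y-b_l|\le\frac{L\log n}{\sqrt N}\le\frac1{2\log n}. \tag{5.5}$$

*Windows within one region.* If the window lies in $C_l$, take the gray value $a$ nearest to $b_l$. Then $|EX_y|\le1/\log n\le\kappa$ throughout the window. By Lemma 5.1(i), (3.6) and Lemma 5.2(i), each tree test rejects with probability at most $n^{-20}$.

For each product test, $|E\Pi_S|\le1/\log n$. Moreover, in any window, (5.1) with $\chi=\omega$ gives

$$P\Big(|\Pi_S-E\Pi_S|>\big(50\,\omega\log n/\rho^d\big)^{1/2}\Big)\le2n^{-25}\le n^{-20}. \tag{5.6}$$

There are at most $n^2$ windows, $n$ procedures, and $n$ tests for each. With probability at least $1-n^{-16}$, therefore, every marked window meets both regions.

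*Windows centered at a boundary pixel.* Take $K,H$ from Lemma 5.2. Take the screen and the integer $j_0$ from Lemma 3.1, with $M\ge dH+24^dK$ and $\varphi(M)>1$. Then all pairs $(j,K)$ with $j_0\le j\le Hj_0$ satisfy (3.6), and $\varphi(r_I)>1$.

The function $q(t)=P(t-\Delta<\varepsilon_x\le t)$ is right continuous. It is therefore at least $q/2$ on some interval of length $2s$, with $s$ rational. We have

$$G(b+\Delta)-G(b)=\int_0^1q(\mu-b+sv)\,dv.$$

For every $b\in[-L,L]$, some $\mu$ from a fixed finite subset of $s\mathbb Z$ makes this difference at least $q/2$. The corresponding finitely many procedures are all in use for large $N$. By (A2), for each boundary pixel $x$ one of them has $|b_1-b_2|\ge2\delta$, and we consider that one.

Let $\rho_*$ be the least power of two with $\varphi(\rho_*)\ge C'\log n$, where $C'$ is a large constant. By (A4), $\rho_*=O(\varphi^{-1}(\log n))=o(\sqrt N)$. Put $\kappa'=\min(\kappa,\delta)/2$, and assume $1/\log n\le\kappa'$. We show that each gray value $a$ is rejected in the window $B(x,\rho_*)$ with probability at least $1-n^{-20}$.

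Suppose first that $|a-b_1|\le\kappa'$; the case of $b_2$ is symmetric. Multiply $X$ by the sign of $b_2-b_1$. By (5.5), the means are then at least $-\kappa$ on $C_1$ and at least $\delta$ on $C_2$. By (A3) and Lemmas 3.1 and 5.1(ii), each inner cube of level at least $j_0$ that meets $C_2$ is flagged with probability at least $4/5$. Lemma 5.2(ii) gives the claim.

Suppose next that $\beta_l=b_l-a$ satisfies $|\beta_l|>\kappa'$ for both $l$. Put $\vartheta_y=\beta_l$ for $y\in C_l$. For every $y\in B(x,\rho_*/2)$,

$$(\vartheta_y-\beta_1)\prod_{z\in\Omega\setminus\{0\}}(\vartheta_{y+z}-\beta_2)=0 . \tag{5.7}$$

Indeed, the first factor vanishes if $y\in C_1$. If $y\in C_2$, then $y+\Omega$ contains a second pixel of $C_2$, because $\varphi(r_I)>1$.

Expand (5.7) and average over $y$. The constant term has modulus at least $(\kappa')^\omega$. There are fewer than $2^\omega$ other terms, with coefficients of modulus at most 1. Together with (5.5), this shows that some nonempty $S\subset\Omega$ has

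$$|E\Pi_S|\ge(\kappa'/2)^\omega-\omega/\log n .$$

Since $\rho_*^d\ge C'\log n$, the claim follows from (3.7) and (5.6) when $C'$ and $N$ are large.

A union bound over boundary pixels and gray values shows that the hypotheses of Lemma 5.3 hold with probability at least $1-n^{-2}$. This proves (4.1). The almost sure statement follows from the Borel–Cantelli lemma. ∎

## 6. SHARPNESS OF THE TRANSITION AND LOWER BOUNDS

In this section the errors are $N(0,\sigma^2)$. Since an estimator may add noise to the data, $R_N(\sigma,\mathcal C)$ is nondecreasing in $\sigma$.

Call $\mathcal C$ *hereditary* if, for each $m$ and all sufficiently large $N$, the restriction of any member of $\mathcal C_N$ to any subcube of side $m$ is a translate of a member of $\mathcal C_m$. The class $\mathcal T$ is hereditary. So is $\mathcal K$: a component of the restriction that avoided the outer layer of the subcube would be a small island in $\Lambda_N$.

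The next lemma shows that consistency, however slow, implies the rate (4.1), even at a slightly higher noise level.

**LEMMA 6.1.** *Assume* (A4), *and let $\mathcal C$ be hereditary with $\mathcal C_N\subset\mathcal T_N$.*

(i) *If $R_N(\sigma,\mathcal C)\to0$, then $R_N(\sigma',\mathcal C)=O(\varphi^{-1}(\log n)/N)$ for some $\sigma'>\sigma$.*

(ii) *There is $c_1=c_1(d,\gamma,\varphi(1))>0$ such that $R_N(\sigma,\mathcal C)\to0$ for $\sigma\le c_1\Delta$.*

*Proof.* We now use as gray values the multiples of $\Delta/10$ in $[-2L,2L]$. For large $N$, (A2) has two consequences:

- In a window within one region, some gray value $a$ satisfies $|EY_y-a|\le\Delta/8$ throughout.
- In a window centered at a boundary pixel, for every $a$ there is a region $A$ on which $EY_y-a$ has constant sign and modulus at least $3\Delta/8$.

Take $K,H$ from Lemma 5.2.

(i) For a cube $Q$ of fixed level $j$ and large $N$, the data in $3Q$ follow a model of the class with side $3\cdot2^j$. This is because $\mathcal C$ is hereditary and rescaling only reduces Lipschitz constants. Apply to these data the appropriate member of a uniformly consistent sequence of estimators, with independent randomization for each cube. Flag $Q$ if this estimate has a point at distance more than $1/5$ from the frame, or if the average of $Y$ over $Q$ differs from $a$ by more than $\Delta/4$.

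Call $Q$ *accurate* if the loss of this estimate is at most $1/10$ and the average error over $Q$ has modulus less than $\Delta/8$. Choose $j_0$ so large that, for $j_0\le j\le Hj_0$ and large $N$, a cube is accurate with probability at least $1-\eta_K/2$. These events involve a bounded number of observations. By continuity of the Gaussian law in total variation, uniformly in its mean, their probabilities are still at least $1-\eta_K$ at some noise level $\sigma'>\sigma$.

In a window within one region, with the gray value above, an accurate inner cube is not flagged. In a window centered at a boundary pixel, an accurate inner cube that meets $A$ is flagged. Indeed, either $Q\subset A$ and the average flags it, or $Q$ meets both regions. In the latter case the rescaled boundary has a point at distance at least $1/3$ from the frame, so the estimate has a point at distance more than $1/5$.

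Mark a window if every gray value is rejected by one of the tree tests $(j,K)$, $j_0\le j\le Hj_0$, and use (3.8). Lemma 5.2, a union bound and Lemma 5.3 give (4.1) at noise level $\sigma'$. The loss is bounded, so the risk bound follows.

(ii) Take $j_0=1$, and flag $Q$ if $|Y_y-a|>\Delta/4$ for some $y\in Q$. The same argument applies as soon as $2^{dH}P(|\varepsilon_x|\ge\Delta/8)\le\eta_K$. ∎

For the lower bounds we take $g_1=0$ and $g_2=\Delta$, and write $\tau=\Delta^2/\sigma^2$. Let $E_h=\{y\in\Lambda_N:y_1<h\}$. We use the standard second moment bound in the following form.

**LEMMA 6.2.** *Let $A$ be a random subset of $\Lambda_N\setminus E_h$, and let $A'$ be an independent copy. Suppose that the partitions with $C_2=E_h$ and with $C_2=E_h\cup A$ always belong to $\mathcal C_N$, and that their boundaries are at $d_*$-distance at least $\epsilon$. If $Ee^{\tau|A\cap A'|}\le2$, then $R_N(\sigma,\mathcal C)\ge\epsilon/8$.*

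*Proof.* The likelihood ratio of the mixture over $A$ with respect to the model $C_2=E_h$ has second moment $Ee^{\tau|A\cap A'|}$. The total variation distance is therefore at most $1/2$. For any estimator, the loss is then at least $\epsilon/2$ with probability at least $1/4$ under one of the two laws. ∎

In the next two proofs we tile $\mathbb Z^d$ by *cells* $sz+\{0,\dots,s-1\}^d$. We let $h$ be the largest multiple of $s$ not exceeding $N/4$, and take $A$ to be a union of cells. Three observations shorten the verification of (A3):

- For $r<s$, the cell of $x$ contributes at least $(r+1)^d\ge\varphi(r)$ pixels.
- For $x\in E_h$, half of $B(x,r)$ lies in $E_h$, which is enough.
- For $x\in C_1$, at least $2r^d$ pixels of $B(x,r)$ lie outside $E_h$. It then suffices that $|A\cap B(x,r)|\le r^d$.

**LEMMA 6.3.** *Under* (A4), *for every $\sigma>0$ there is $c>0$ such that $R_N(\sigma,\mathcal T)\ge c\,\varphi^{-1}(\log n)/N$ for large $N$.*

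*Proof.* Put

$$s=\big\lfloor(\log N/(2\tau))^{1/d}\big\rfloor,\qquad\ell=s\big\lfloor\varphi^{-1}(s^d)/s\big\rfloor.$$

Since $\varphi(s)\le s^d$, we have $\ell\ge s$ and $\ell\ge\varphi^{-1}(s^d)/2$. By (A4), $\ell\asymp\varphi^{-1}(\log n)$.

Let $A$ be a single cell with first coordinates $h+\ell-s,\dots,h+\ell-1$, chosen uniformly among those at distance at least $N/5$ from the complement of $\Lambda_N$. There are at least $N/(2s)$ choices, so for large $N$

$$Ee^{\tau|A\cap A'|}\le1+2s/\sqrt N\le2.$$

The two boundaries are at distance at least $\ell/N$.

It remains to check (A3) for $r\ge s$. For $x\in C_1$ we have $|A|\le r^d$. For $x\in A$ and $r\le\ell$, the ball contains $A$, and $s^d\ge\varphi(\ell)\ge\varphi(r)$. For $x\in A$ and $r>\ell$, the ball also contains at least $(r-\ell)(2r)^{d-1}\ge r^d-\ell^d$ pixels of $E_h$, while

$$\varphi(r)\le\varphi(\ell)\,r^d/\ell^d\le s^d+r^d-\ell^d .$$

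Now apply Lemma 6.2. ∎

**LEMMA 6.4.** *Assume* (A4) *and $W<\infty$. There is $C=C(d,\varphi(1))$ such that $\sigma^2\ge C\Delta^2W$ implies $R_N(\sigma,\mathcal T)\ge1/80$ for large $N$.*

*Proof.* We hide a random Cantor set. Let $s=2^{j_*}$, where $j_*\ge0$ is least with $\varphi(s)\le20^{-d}s^d$. This index exists because $W<\infty$. By (A4), $\varphi(r)\le20^{-d}r^d$ for all $r\ge s$. For $j\ge j_*$ put

$$n_j=\max\big\{s^d,\ 2^{\lceil\log_2\varphi(2^{j+1})\rceil}\big\}.$$

Then $n_{j_*}=s^d$, the ratio $n_{j+1}/n_j$ is an integer in $[1,2^d]$, and

$$\varphi(2^{j+1})\le n_j\le\max\{s^d,\,2^{d+1}\varphi(2^j)\}. \tag{6.1}$$

Start with the dyadic cube of side $2^J\in(N/16,N/8]$ that contains the pixel $(\lfloor N/2\rfloor,\dots,\lfloor N/2\rfloor)$. In each retained cube of level $j+1$, independently retain a uniformly chosen set of $n_{j+1}/n_j$ children. Continue down to level $j_*$, and let $A$ be the union of the retained cells. A retained cube of level $j$ contains exactly $n_j$ pixels of $A$. For large $N$, the two boundaries in Lemma 6.2 are at distance at least $1/10$.

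To check (A3), let $s\le2^j\le r<2^{j+1}$ with $r\le\sqrt N$. If $x\in A$, then $B(x,r)$ contains a retained cube of level $j$, and $n_j\ge\varphi(r)$. If $x\in C_1$ and $\varphi(r)\le s^d$, the cell of $x$ suffices. If $x\in C_1$ and $\varphi(r)>s^d$, then $B(x,r)$ meets at most $5^d$ cubes of level $j$, and (6.1) gives

$$|A\cap B(x,r)|\le5^d2^{d+1}\varphi(r)\le r^d.$$

Put $w_j=n_j^22^{-jd}$ and $S=\sum_{j\ge j_*}w_j$. By (6.1), $s^d\le S\le2s^d+4^{d+1}W$. If $s>1$, minimality of $j_*$ gives $W\ge20^{-2d}(s/2)^d$. In any case $W\ge\varphi(1)^2$. Hence $S\le C'W$ with $C'=C'(d,\varphi(1))$.

Let $1+e_j$ be the conditional expectation of $e^{\tau|A\cap A'\cap Q|}$, given that the cube $Q$ of level $j$ is retained in both copies. If a cube of level $j+1$ is retained in both, then the number $\nu\le2^d$ of children retained in both has mean

$$E\nu=2^{-d}(n_{j+1}/n_j)^2=w_{j+1}/w_j.$$

Therefore

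$$e_{j+1}=E(1+e_j)^\nu-1\le\frac{w_{j+1}}{w_j}\,e_j\exp(2^de_j). \tag{6.2}$$

Suppose that $\tau\le1/(6\cdot2^dS)$. Then $e_{j_*}=\exp(\tau s^d)-1\le2\tau w_{j_*}$. By (6.2) and induction,

$$e_j\le2\tau w_j\exp\Big(2^d\sum_{j_*\le l<j}e_l\Big)\le6\tau w_j ,$$

since the exponent is at most $6\cdot2^d\tau S\le1$. In particular $e_J\le1$. Lemma 6.2 gives the assertion with $C=6\cdot2^dC'$. ∎

*Proof of Theorem 4.2.* By monotonicity and Lemma 6.1, the set of $\sigma>0$ with $R_N(\sigma,\mathcal T)\to0$ is a nonempty open interval $(0,\sigma_c)$, and the upper bound in (i) holds throughout it. This also proves (ii). Lemma 6.3 gives the lower bound in (i). Lemma 6.4 gives the upper bound in (4.2) and the statement about the lower limit.

It remains to prove the lower bound in (4.2). If $W=\infty$, Theorem 4.1 shows that $\sigma_c=\infty$. If $9A_1\le W<\infty$, take $\sigma^2=\Delta^2W/(9A_1)\ge\Delta^2$. With $\Phi$ the standard normal distribution function,

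$$q=2\Phi(\Delta/(2\sigma))-1\ge\Delta/(3\sigma).$$

So $q^2W\ge A_1$, and Theorem 4.1 gives $\sigma_c>\sigma$. If $W<9A_1$, Lemma 6.1(ii) gives $\sigma_c^2\ge c_1^2\Delta^2\ge c_1^2\Delta^2W/(9A_1)$. ∎

*Proof of Theorem 4.3.* Lemma 6.1 with $\varphi(r)=r$ gives $\sigma_c'$, the upper bound below it, and inconsistency from it on. For $d=2$ the series (1.2) diverges, so $\sigma_c'=\infty$ by Theorem 4.1.

In both of the following constructions $h=\lfloor N/4\rfloor$, and each region is connected and meets the outer layer of the grid.

For the lower bound on the rate, let $A$ be a segment of $\lfloor\log N/(2\tau)\rfloor$ pixels in the first coordinate direction, starting at $y_1=h$. Choose its position uniformly among those at distance at least $N/5$ from the complement of $\Lambda_N$. Then $Ee^{\tau|A\cap A'|}\le1+2/\sqrt N$ for large $N$, and Lemma 6.2 applies.

Now let $d\ge3$. By Benjamini, Pemantle and Peres (1998), or Häggström and Mossel (1998, Theorem 1.4), there is a process $S_0=0,S_1,S_2,\dots$ with steps $\pm1$ such that, for some constant $c_2$,

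$$P(S_{t+k}=z\mid S_0,\dots,S_t)\le c_2k^{-2/3}\qquad\text{for all }t\ge0,\ k\ge1,\ z\in\mathbb Z .$$

Take two independent copies $S,\tilde S$. For $0\le t\le h$, let the section of $A$ at $y_1=h+t$ be the cube of radius 1 in $\mathbb Z^{d-1}$ centered at

$$(\lfloor N/2\rfloor,\dots,\lfloor N/2\rfloor)+(S_t,\tilde S_t,0,\dots,0).$$

For large $N$, the two boundaries in Lemma 6.2 are at distance at least $1/5$.

Let $I_t$ indicate that the sections of $A$ and $A'$ at $h+t$ intersect. Given $A'$ and the history of $A$ up to time $t$, the probability that $I_{t+k}=1$ is at most $25c_2^2k^{-4/3}$. Put $u=\exp(3^{d-1}\tau)-1$ and $c_3=1+25c_2^2\sum_{k\ge1}k^{-4/3}$. Expanding the product and conditioning successively,

$$Ee^{\tau|A\cap A'|}\le E\prod_t(1+uI_t)\le\sum_{m\ge0}(c_3u)^m .$$

This is at most 2 when $\sigma$ is large. By Lemma 6.2, $\sigma_c'<\infty$. ∎
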